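\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}_{\lambda}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\sg}{\overline{\sigma}}
\newcommand{\rb}{\overline{r}}
\newcommand{\ub}{\overline{u}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{\bf On Global Linear Convergence of Proximal Algorithms for SQRT-Lasso Optimization: Any Initialization, Any Noise Level, and a Sharp Threshold}
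\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square-root Lasso (SQRT-Lasso) can be tuned without knowing the noise level, at the price of a nonsmooth loss. Li et al.\ proved that proximal gradient descent nevertheless converges linearly, provided that it starts from a sparse point within the statistical error of the true parameter. We remove this requirement. Under sub-Gaussian designs, proximal gradient descent with a doubling line search converges linearly to the exact minimizer from every initial point. The rate depends on neither the dimension nor the noise level, and it persists without noise, when the loss is nonsmooth at the minimizer itself. The reason is that the line search forces the iterates to be sparse. For Gaussian designs with $n$ samples and $d\gg n$ variables, every iteration contracts the objective gap once the regularization parameter exceeds $\sqrt{2\log(d/n)/n}$ by any fixed factor, and this threshold is sharp. We also prove linear convergence at every stage of the pathwise scheme, and a global iteration bound for a safeguarded proximal Newton algorithm.
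\end{abstract}

\section{Introduction}

A regularized estimator minimizes the sum of a loss and a penalty, and the standard theory of proximal algorithms asks the loss to have a Lipschitz gradient. We study an estimator whose loss does not. Consider the sparse linear model
\[
y=X\theta^*+\epsilon,\qquad X\in\RR^{n\times d},\qquad \norm{\theta^*}_0\le s^*.
\]
The SQRT-Lasso \cite{BCW,SZ} is
\begin{align}\label{eq:sqrt}
\tb\in\mathop{\rm argmin}_{\theta\in\RR^d}\ \cF(\theta),\qquad
\cF(\theta)=\cL(\theta)+\lambda\norm{\theta}_1,\qquad
\cL(\theta)=\frac{1}{\sqrt n}\norm{y-X\theta}_2 .
\end{align}

\noindent{\bf Advantage of SQRT-Lasso.} The Lasso needs a regularization parameter proportional to the noise level $\sigma$. In \eqref{eq:sqrt}, the choices $\lambda\asymp\sqrt{\log d/n}$ \cite{BCW} and $\lambda\asymp\sqrt{\log(d/s^*)/n}$ \cite{Der} give the statistical rates of the Lasso whatever $\sigma$ is. It is natural to ask whether the cost of computing $\tb$ can be free of $\sigma$ as well.

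\medskip
\noindent{\bf Existing Algorithms for SQRT-Lasso Optimization.} Early solvers use conic programming \cite{BCW} or alternating minimization \cite{SZ}. The work closest to ours is that of Li, Jiang, Haupt, Arora, Liu, Hong and Zhao \cite{Li}. They apply proximal gradient descent (Prox-GD) and the proximal Newton algorithm (Prox-Newton) directly to \eqref{eq:sqrt}, and prove linear and quadratic convergence to $\tb$. Their theorems require $\sigma>0$ and a sparse initial point with
\[
\norm{\theta^{(0)}-\theta^*}_2=\cO(\sigma\lambda\sqrt{s^*}),
\]
which is already the order of the error of $\tb$. They use a pathwise scheme to reach this region, analyze only its late stages, and leave global fast convergence open.

Later global results give up either the exact minimizer or the dimension-free rate. Mayrink Verdun et al.\ \cite{MV} prove global linear convergence of iteratively reweighted least squares (IRLS) under a null space property. Their design condition is weaker than ours, but the rate depends on $d$, and the error is measured against the true signal, down to the noise level. Restart schemes based on sharpness or approximate sharpness \cite{ACN,Col,DW} also converge linearly down to a floor set by the noise. Boccacci et al.\ \cite{BDL} study the convergence of the iterates of Prox-GD when the step size is proportional to $\cL(\theta)$. Table~\ref{tab} compares the linear rates.

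\begin{table}[htb]
\centering\small
\caption{Linear convergence guarantees for SQRT-Lasso under well-conditioned random designs.}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
&Algorithm&Initial point&Iterations&Accuracy\\
\midrule
\cite{Li}&Prox-GD&sparse, near $\theta^*$&$\cO(\log\varepsilon^{-1})$&arbitrary, if $\sigma>0$\\
\cite{MV}&IRLS&any&polynomial in $d$, times $\log\varepsilon^{-1}$&noise level\\
\cite{DW}&Mirror descent&any&$\cO(s^*\log d\,\log\varepsilon^{-1})$&noise level\\
This paper&Prox-GD&any&$\cO(\log\varepsilon^{-1})$&arbitrary, all $\sigma\ge0$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Our Motivations.} The local analysis treats $\cL$ as a smooth function in disguise. We use instead that $\cL$ grows only linearly. Its linearization error is at most linear in the length of a step, while a line search tolerates a quadratic error. A step can therefore be rejected only if the gradient mapping is bounded, and a bounded gradient mapping forces the next iterate to be sparse. So a line search that doubles the step until it is rejected does the work usually assigned to the pathwise scheme.

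\medskip
\noindent{\bf Our Contributions.}
\begin{itemize}
\item Prox-GD converges linearly to $\tb$ from every initial point, including dense points and points where $\cL$ is not differentiable (Theorem~\ref{thm:gd}). For sub-Gaussian designs the rate is a constant, and the total cost from zero is $\cO(nd\log\varepsilon^{-1})$ (Corollary~\ref{cor}). The noise may be any vector independent of $X$, including zero.
\item For Gaussian designs, every iteration contracts the gap as soon as $\lambda\ge(1+\delta)\sqrt{2\log(d/n)/n}$. With $1-\delta$ in place of $1+\delta$, no step size rule has this property (Theorem~\ref{thm:sharp}).
\item A safeguarded Prox-Newton algorithm converges from every initial point. Its quadratic phase begins when the gap is a constant multiple of the noise level (Theorem~\ref{thm:newton}).
\item Pathwise Prox-GD converges linearly at all stages, including those left open in \cite{Li} (Theorem~\ref{thm:path}).
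\end{itemize}

\noindent{\bf Hardness of Analysis.} The route proposed in \cite{Li} is to extend restricted strong convexity and smoothness to the whole path. This cannot give a rate free of $\sigma$, because the restricted condition number of $\nabla^2\cL(0)$ is at least of the order of the signal-to-noise ratio (Remark~\ref{rem:snr}). We replace it by a growth inequality with modulus proportional to $1/\cL(\theta)$, and show that accepted step sizes are at least proportional to $\cL(\theta)$. The two factors cancel.

Several ingredients are borrowed. Controlling the sparsity of iterates by counting large gradient entries follows Xiao and Zhang \cite{XZ} and Li et al.\ \cite{Li}. Design inequalities with an $\ell_1$ tolerance appear in \cite{ANW,RWY}. The Armijo rule along a projection arc is due to Bertsekas \cite{Ber}. Our constant $\Gamma$ quantifies a condition used for uniqueness in \cite{BBH}, namely that $y$ lies outside the span of the active columns.

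\medskip
\noindent{\bf Notations.} Let $A=X/\sqrt n$ and $r(\theta)=(y-X\theta)/\sqrt n$, so that $\cL(\theta)=\norm{r(\theta)}_2$. We write
\[
\Phi(\theta)=\cF(\theta)-\cF(\tb),\qquad \Phi_t=\Phi(\theta^{(t)}),\qquad \sg=\cL(\tb),\qquad \sigma_n=\norm{\epsilon}_2/\sqrt n .
\]
The columns of $A$ are $A_{*j}$, and $\beta_0=\max_j\norm{A_{*j}}_2$. We always take $0<\lambda\le\beta_0$, since otherwise $\tb=0$ for every $y$. A vector is $k$-sparse if it has at most $k$ nonzero entries; $k$ need not be an integer. Soft thresholding at level $t$ is denoted $S_t$, and $\Pi_u=I-uu^\top$ for a unit vector $u$. The KKT residual is $\omega_\lambda(\theta)=\min_{g\in\partial\norm{\theta}_1}\norm{\nabla\cL(\theta)+\lambda g}_\infty$.

\section{Algorithm}

\subsection{Proximal Gradient Descent Algorithm}

At the current point $\theta$, let $u=r(\theta)/\cL(\theta)$. If $\cL(\theta)=0$, let $u$ be any vector with $\norm{u}_2\le1$. Put $z=A^\top u$, so that $-z\in\partial\cL(\theta)$. For a step size $\eta>0$ define
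\begin{align*}
\theta_\eta&=S_{\eta\lambda}(\theta+\eta z),&\Delta_\eta&=\theta_\eta-\theta,\\
V_\eta&=z^\top\Delta_\eta+\lambda\norm{\theta}_1-\lambda\norm{\theta_\eta}_1,&
D_\eta&=\cL(\theta_\eta)-\cL(\theta)+z^\top\Delta_\eta .
\end{align*}
Here $V_\eta$ is the predicted decrease and $D_\eta$ is the linearization error, and $\cF(\theta)-\cF(\theta_\eta)=V_\eta-D_\eta$. We fix one of two standard acceptance tests:
\begin{align*}
\text{majorization test:}\quad&D_\eta\le\norm{\Delta_\eta}_2^2/(2\eta);\\
\text{Armijo test with parameter }a\in(0,\tfrac12]:\quad&\cF(\theta)-\cF(\theta_\eta)\ge aV_\eta .
\end{align*}
Call $\eta$ \emph{long} if $\norm{\Delta_\eta}_2\le\beta_0\eta$ and $\cL(\theta_\eta)\le\beta_0^2\eta$. Call $\eta$ \emph{admissible} if it passes the test, and either $2\eta$ fails the test or $\eta$ is long.

\begin{quote}
{\bf Algorithm 1 (Prox-GD).} Given $\theta=\theta^{(t)}$ and any trial value $\eta>0$:
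\begin{enumerate}
\item While $\eta$ fails the test, halve $\eta$.
\item While $\eta$ is not long and $2\eta$ passes the test, double $\eta$.
\item Set $\theta^{(t+1)}=\theta_\eta$.
\end{enumerate}
\end{quote}
If an iterate is a minimizer, we regard the sequence as constant from then on.

\begin{remark}
Algorithm 1 of \cite{Li} also enlarges the step until the majorization test fails, and then retreats by a factor of two. We drop its fixed lower bound on the step size, which would have to scale with $\sigma$. The exit at long steps only keeps the search finite. The contraction proved below holds for every admissible step.
\end{remark}

\subsection{Proximal Newton Algorithm}

If $\cL(\theta)>0$, then $\nabla^2\cL(\theta)=A^\top\Pi_uA/\cL(\theta)$, and the proximal Newton model \cite{LSS} at $\theta$ is
\begin{align}\label{eq:model}
\cQ(x)=u^\top r(x)+\frac{\norm{\Pi_ur(x)}_2^2}{2\cL(\theta)}+\lambda\norm{x}_1 .
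\end{align}
A global method needs a safeguard. For example, if $\epsilon=0$, $\theta=0$ and $\lambda\norm{\theta^*}_1<\norm{A\theta^*}_2$, then $\cQ(t\theta^*)\to-\infty$ as $t\to\infty$.

\begin{quote}
{\bf Algorithm 2 (safeguarded Prox-Newton).} Given $\theta^{(t)}$:
\begin{enumerate}
\item Take one step of Algorithm 1 with the Armijo test, and call the result $\theta$.
\item If $\cL(\theta)>0$ and \eqref{eq:model} has a minimizer $\theta^{\sf N}$ with $\cF(\theta^{\sf N})<\cF(\theta)$, set $\theta^{(t+1)}=\theta^{\sf N}$. Otherwise set $\theta^{(t+1)}=\theta$.
\end{enumerate}
\end{quote}
As in \cite{Li}, we count outer iterations and assume that the subproblems are solved exactly.

\section{Theoretical Analysis}

The analysis rests on two deterministic conditions, one on the design and one on the response.

\begin{assumption}\label{as:X}
There are $\beta\ge\beta_0$ and $\tau\ge0$ such that
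\begin{align}\label{eq:upper}
\norm{Av}_2\le N(v):=\beta\norm{v}_2+\tau\norm{v}_1\qquad\text{for all }v\in\RR^d .
\end{align}
For the majorization test we require $\lambda\ge17\tau$, and set $a=\frac12$ and $M=3\beta$. For the Armijo test we require $\lambda>q\tau$ with $q=\frac{1+a}{1-a}$, and set $M=\frac{\beta\lambda(\lambda+\tau)}{(\lambda-q\tau)(\lambda-\tau)}$. In both cases we put
\[
k=\frac{81M^2}{(\lambda-\tau)^2},\qquad
\rho=\min\{\norm{Av}_2^2:\norm{v}_2=1,\ \norm{v}_0\le2k\},\qquad \kappa=\frac{M^2}{\rho},
\]
and require $\rho>0$.
\end{assumption}

\begin{assumption}\label{as:y}
Let $h=\min\{\cL(\theta):\norm{\theta}_0\le2k\}$ and $\nu=\lambda\sqrt{s^*/\rho}$. One of the following holds.
\begin{itemize}
\item[(a)] $h>0$. In this case set $\Gamma=\sg/h$.
\item[(b)] $\epsilon=0$ and $\nu<1$. In this case set $\Gamma=(1-\nu)^{-1/2}$.
\end{itemize}
\end{assumption}

The number $\kappa$ is a restricted condition number of the design alone. Case (a) does not refer to any model for $y$. A restriction of the type $\nu<1$ already appears in the statistical theory \cite{BCW}. Since $M\ge\beta_0\ge\max\{\lambda,\sqrt\rho\}$, we have $\kappa\ge1$ and $k\ge81$, and $\nu<1$ implies $s^*\le k$. Minimizers are $k$-sparse (Lemma~\ref{lem:count}), so $\Gamma\ge1$.

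The next lemma verifies both assumptions for random designs.

\begin{lemma}\label{lem:random}
Let $d\ge n$ and $s^*\ge1$. Let the rows of $X$ be independent copies of $\Sigma^{1/2}g$, where $g$ is centered and isotropic with sub-Gaussian norm at most $K$, and the eigenvalues of $\Sigma$ lie in $[\psi_-,\psi_+]\subset(0,\infty)$. Let $\epsilon$ be independent of $X$, and let $\delta\in(0,1]$. There are constants $c,C>0$, depending only on $\psi_\pm,K,a,\delta$, with the following property. Suppose that $n\ge Cs^*\log(ed/n)$, and consider either of two settings:
\begin{itemize}
\item[(i)] $\lambda\ge C\sqrt{\log(ed/n)/n}$, with either test;
\item[(ii)] $g$ is Gaussian, $\max_j\Sigma_{jj}\le1$, the Armijo test is used with $a\le\delta/5$, and
\[
\lambda\sqrt n\ge\max\big\{(1+\delta)\sqrt{2\log(d/n)},\ C\big\}.
\]
\end{itemize}
With probability at least $1-4e^{-cn}$, simultaneously for all such $\lambda$, Assumption~\ref{as:X} holds with $\beta,\tau$ independent of $\lambda$, and
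\[
M\le C,\qquad \rho\ge c,\qquad k\le C/\lambda^2,\qquad h\ge c\,\sigma_n .
\]
On the same event, Assumption~\ref{as:y} holds with $\Gamma\le C$ if $\lambda^2s^*\le c$, and with $\Gamma\le C\norm{y}_2/\norm{\epsilon}_2$ if $\epsilon\ne0$.
\end{lemma}

We prove this in Appendix~\ref{app:random}. The noise needs no moments, and its entries need not be independent. The bound $\lambda^2s^*\le c$ is also used in the proofs of \cite{Li}. Below, $c$ and $C$ denote constants of the same kind as in the lemma.

\subsection{Global Linear Convergence of Prox-GD}

Let $t_0=0$ for the Armijo test, and let $t_0=\lceil\log_{4/3}\max\{1,\norm{\theta^{(0)}}_0/k\}\rceil$ for the majorization test. Thus $t_0=0$ for both tests when $\theta^{(0)}=0$, and $t_0=\cO(\log d)$ always.

\begin{theorem}\label{thm:gd}
Under Assumptions~\ref{as:X} and~\ref{as:y}, the minimizer $\tb$ is unique. Run Algorithm~1 from an arbitrary $\theta^{(0)}\in\RR^d$. Every line search terminates, $\Phi_t$ is nonincreasing, and for all $t\ge t_0$,
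\begin{align}\label{eq:rate}
\norm{\theta^{(t+1)}}_0\le k\qquad\text{and}\qquad
\Phi_{t+1}\le\Big(1-\frac{a}{22\,\kappa\,\Gamma^2}\Big)\Phi_t .
\end{align}
For these $t$ we also have
\[
\sqrt\rho\,\norm{\theta^{(t+1)}-\tb}_2\le2\Gamma^2\Phi_{t+1}+\Gamma\sqrt{2\sg\,\Phi_{t+1}} .
\]
If $h>0$, then in addition $\cL(\theta^{(t+1)})\ge h$ and $\omega_\lambda(\theta^{(t+1)})\le5M\sqrt{\Phi_t/(ah)}$.
\end{theorem}

\begin{corollary}\label{cor}
On the event of Lemma~\ref{lem:random}, let $\lambda^2s^*\le c$. Then $\Phi_{t+1}\le(1-c)\Phi_t$ for every initial point and all $t\ge t_0$. If $\theta^{(0)}=0$ and each search starts at $\eta=\cL(\theta^{(t)})/\beta_0^2$, then each search uses $\cO(1)$ trials. For $\varepsilon\in(0,\frac12]$, reaching $\Phi_t\le\varepsilon\Phi_0$ then costs $\cO(nd\log\varepsilon^{-1})$ operations.
\end{corollary}

Both proofs are in Appendix~\ref{app:gd}. The constants in Corollary~\ref{cor} do not depend on $n$, $d$, $s^*$, $\theta^*$ or $\epsilon$. So the rate that \cite{Li} obtain near $\theta^*$ holds, up to constants, on all of $\RR^d$. When $\epsilon=0$, the iterates converge linearly to $\tb=\theta^*$, where $\cL$ is not differentiable.

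\subsection{Global Convergence of Prox-Newton}

\begin{theorem}\label{thm:newton}
Suppose that Assumption~\ref{as:X} holds for the Armijo test and that $h>0$. Let $\vartheta=1-\tau/\lambda$.

\noindent{\bf (I)} If $\theta$ is $k$-sparse and $\Phi(\theta)\le\vartheta\sg/(64\Gamma^4)$, then \eqref{eq:model} has a unique minimizer $\theta^{\sf N}$. It is $k$-sparse, and
\[
\Phi(\theta^{\sf N})\le400\,\Gamma^8\,\Phi(\theta)^2/\sg .
\]
{\bf (II)} From any initial point, the number of iterations that Algorithm~2 needs to reach $\Phi_t\le\varepsilon$ is
\[
\cO\bigg(\frac{\kappa\Gamma^2}{a}\log\Big(2+\frac{\Gamma^8\Phi_0}{\vartheta\sg}\Big)+\log\log\Big(4+\frac{\sg}{\varepsilon}\Big)\bigg).
\]
\end{theorem}

See Appendix~\ref{app:newton} for the proof. In the setting of Corollary~\ref{cor}, with $\epsilon\neq0$ and $\theta^{(0)}=0$, the first term is $\cO(\log(2+\norm{y}_2/\norm{\epsilon}_2))$.

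\subsection{Sharpness}

The constant $\sqrt2$ in Lemma~\ref{lem:random}(ii) cannot be lowered. Below it, there are points of differentiability from which no step size removes a fixed fraction of the gap.

\begin{theorem}\label{thm:sharp}
Fix $\delta\in(0,1)$. Let $X$ have independent $N(0,1)$ entries, let $\theta^*$ be deterministic, and let $\epsilon\ne0$ be independent of $X$. Suppose that $n\to\infty$, $d/n\to\infty$, $s^*\le\min\{n,\lambda^{-2}\}$ and
\[
0<\lambda\le(1-\delta)\sqrt{2\log(d/n)/n}.
\]
Then, with probability tending to one,
\[
\sup_{\theta:\ \cL(\theta)>0,\ \Phi(\theta)>0}\ \ \inf_{\eta>0}\ \frac{\Phi(\theta_\eta)}{\Phi(\theta)}=1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By Corollary~\ref{cor}, the same supremum is at most $1-c$ when $\lambda\ge(1+\delta)\sqrt{2\log(d/n)/n}$ and $\lambda^2s^*\le c$. The threshold has a statistical meaning. Wang et al.\ \cite{WDY} show that the noise can be interpolated with $\ell_1$ norm about $\sigma\sqrt{n/(2\log(d/n))}$, so below the threshold it is cheaper to interpolate the noise than to leave it in the residual.

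\begin{remark}\label{rem:tight}
The order $\kappa\Gamma^2$ in \eqref{eq:rate} is also optimal. Given $\kappa\ge1$ and $\Gamma>1$, take $d=2$, $n=3$ and an orthonormal basis $f_1,f_2,f_3$. Let $A$ map $(1,1)^\top/\sqrt2$ to $f_1$ and $(1,-1)^\top/\sqrt2$ to $\sqrt\kappa f_2$. Set $\lambda=\sqrt{(1-\Gamma^{-2})/2}$, and choose $y$ so that the residual at $(1,1)^\top$ is $\sqrt{1-\Gamma^{-2}}f_1+\Gamma^{-1}f_3$. Then $\tb=(1,1)^\top$, and with $\tau=0$, $\beta=\sqrt\kappa$ and the Armijo test, our constants are exactly $\kappa$ and $\Gamma$.

Near $\tb$ the objective is smooth, and its Hessian at $\tb$ has eigenvalues $\Gamma^{-2}$ and $\kappa$. On a quadratic with condition number $\chi$, the worst one-step ratio of steepest descent with exact line search is $(\frac{\chi-1}{\chi+1})^2\ge1-4/\chi$. Letting $\theta\to\tb$ along the worst direction shows that no step size rule guarantees a factor below $1-4/(\kappa\Gamma^2)$.
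\end{remark}

\section{All Stages of the Pathwise Optimization Scheme}

The pathwise scheme of \cite{Li} solves \eqref{eq:sqrt} for $\norm{\nabla\cL(0)}_\infty=\lambda_{[0]}>\lambda_{[1]}>\dots>\lambda_{[N]}$. It starts from zero and initializes each stage at the output of the previous one. By Theorem~\ref{thm:gd} the scheme is not needed for a single $\lambda$, but one often wants the whole path.

\begin{theorem}\label{thm:path}
Let $\epsilon\ne0$, and let $\lambda_{[N]}$ satisfy the conditions of Lemma~\ref{lem:random}. Run Algorithm~1 at each stage, with any stopping rule. On the event of that lemma:

\noindent{\bf (I)} Every iterate of stage $i$ is $(C/\lambda_{[i]}^2)$-sparse and satisfies $\cL(\theta)\ge c\,\sigma_n$.

\noindent{\bf (II)} Every iteration of every stage multiplies the gap of that stage by at most $1-c\norm{\epsilon}_2^2/\norm{y}_2^2$.

\noindent{\bf (III)} At stages with $\lambda_{[i]}^2s^*\le c$, this factor is at most $1-c$.
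\end{theorem}

Appendix~\ref{app:path} contains the proof. For a bounded signal-to-noise ratio, the rate is thus a constant along the entire path, as \cite{Li} expected from their experiments.

\begin{remark}\label{rem:snr}
At $\theta=0$ we have $\Pi_uA\theta^*=-\Pi_u\epsilon/\sqrt n$, so $\theta^{*\top}\nabla^2\cL(0)\theta^*\le\sigma_n^2/\cL(0)$. On the other hand, some $2$-sparse unit vector $v$ has $u^\top Av=0$, and then $v^\top\nabla^2\cL(0)v\ge\rho/\cL(0)$. The restricted condition number at the start of the path is therefore at least $\rho\norm{\theta^*}_2^2/\sigma_n^2$. The rate of Corollary~\ref{cor} holds at this very point.
\end{remark}

\section{Discussion and Conclusions}

For SQRT-Lasso, Prox-GD needs no warm start, no smoothing and no estimate of the noise level. Its line search makes the iterates sparse and matches the step size to the current residual.

Some limitations remain. Our sparsity level is of order $\lambda^{-2}$, which can exceed the level $\cO(s^*)$ of the local theory. This costs nothing for the random designs of Lemma~\ref{lem:random}, but it can be a stronger requirement on a fixed design. The constants in Lemma~\ref{lem:random}(ii) deteriorate quickly as $\delta\to0$. Finally, Theorem~\ref{thm:sharp} and Remark~\ref{rem:tight} concern a single iteration, and we do not know the corresponding lower bounds over many iterations.

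\begin{thebibliography}{99}\small
\bibitem{ACN} B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods. arXiv:2301.02268, 2023.
\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.}, 40, 2012.
\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang. Square-root Lasso: Pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.
\bibitem{BBH} A. Berk, S. Brugiapaglia and T. Hoheisel. Square root LASSO: Well-posedness, Lipschitz stability, and the tuning trade-off. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{Ber} D. P. Bertsekas. On the Goldstein--Levitin--Polyak gradient projection method. \emph{IEEE Trans. Automat. Control}, 21, 1976.
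\bibitem{BDL} P. Boccacci, C. De Mol and I. Loris. An iterative algorithm for the square-root Lasso. arXiv:2503.22523, 2025.
\bibitem{Col} M. J. Colbrook. WARPd: A linearly convergent first-order method for inverse problems with approximate sharpness conditions. arXiv:2110.12437, 2021.
\bibitem{Der} A. Derumigny. Improved bounds for square-root Lasso and square-root Slope. \emph{Electron. J. Stat.}, 12, 2018.
\bibitem{DW} L. Ding and A. L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem{LSS} J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.}, 24, 2014.
\bibitem{Li} X. Li, H. Jiang, J. Haupt, R. Arora, H. Liu, M. Hong and T. Zhao. On fast convergence of proximal algorithms for SQRT-Lasso optimization: Don't worry about its nonsmooth loss function. arXiv:1605.07950, 2016.
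\bibitem{MV} C. Mayrink Verdun, O. Melnyk, F. Krahmer and P. Jung. Fast, blind, and accurate: Tuning-free sparse regression with global linear convergence. \emph{COLT}, PMLR 247:3823--3872, 2024.
\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{SZ} T. Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika}, 99, 2012.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WDY} G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. arXiv:2111.05987, 2021.
\bibitem{Wen} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11, 1962.
\bibitem{XZ} L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23, 2013.
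\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

We condition on $\epsilon$ and write $\epsilon=\norm{\epsilon}_2\,\hat\epsilon$ with a fixed unit vector $\hat\epsilon$. Let $\ell=\log(ed/n)\ge1$. For $1\le m\le n$,
\begin{align}\label{eq:binom}
\log\binom dm\le m\log(ed/m)=m\ell+m\log(n/m).
\end{align}

\noindent{\bf Part 1: setting (i).} Let $m=\lfloor c_0n/\ell\rfloor$ for a small constant $c_0$. For $C$ large we have $m\ge2s^*$. For $|T|=m$, the matrix $B_T=X_T\Sigma_{TT}^{-1/2}$ has independent, centered, isotropic rows of sub-Gaussian norm at most $K$. By \cite[Theorem 4.6.1]{Ver}, with probability at least $1-2e^{-t^2}$ its singular values are within $\cO(K^2(\sqrt m+t))$ of $\sqrt n$. The vector $B_T^\top\hat\epsilon\in\RR^m$ has sub-Gaussian norm $\cO(K)$, so a net argument gives $\norm{B_T^\top\hat\epsilon}_2=\cO(K(\sqrt m+t))$ with the same probability.

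Take $t$ to be a small multiple of $\sqrt n$, and then take $c_0$ small. By \eqref{eq:binom} and a union bound, with probability at least $1-4e^{-cn}$, every $B_T$ has singular values in $[\sqrt n/2,2\sqrt n]$ and satisfies $\norm{B_T^\top\hat\epsilon}_2\le\sqrt n/4$. The projection of $\hat\epsilon$ on the span of any $m$ columns then has norm at most $1/2$. Hence, for all $m$-sparse $v$,
\[
\tfrac12\sqrt{\psi_-}\norm{v}_2\le\norm{Av}_2\le2\sqrt{\psi_+}\norm{v}_2,\qquad
\norm{\epsilon-Xv}_2\ge\tfrac12\norm{\epsilon}_2 .
\]
Split a general $v$ into blocks of $m$ entries in order of decreasing magnitude. The Euclidean norms of the blocks after the first sum to at most $\norm{v}_1/\sqrt m$. This gives \eqref{eq:upper} with $\beta=2\sqrt{\psi_+}\ge\beta_0$ and $\tau=\beta/\sqrt m$.

For $C$ large we have $\lambda\ge55\tau$. Then $M\le3\beta$ for both tests, and $k\le729\beta^2/(\lambda-\tau)^2\le m/4$. Thus $2k+s^*\le m$, which gives $\rho\ge\psi_-/4$ and $h\ge\sigma_n/2$.

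\medskip
\noindent{\bf Part 2: setting (ii).} Let $\tau=\sqrt{2\log(d/n)/n}$, which is at most $1$ for $C\ge2$. Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. On the set $\{\norm{u}_2=1,\ \norm{v}_2\le1\}$, compare the processes
\[
\frac{u^\top G\Sigma^{1/2}v}{\sqrt n}-\tau\norm{v}_1
\qquad\text{and}\qquad
\frac{\sqrt{\psi_+}\,g_1^\top u+g_2^\top\Sigma^{1/2}v}{\sqrt n}-\tau\norm{v}_1,
\]
where $g_1,g_2$ are independent standard Gaussian vectors. Their means agree. The increments of the first are smaller, because with $w=\Sigma^{1/2}v$,
\[
\norm{uw^\top-u'w'^\top}_F^2=\norm{w-w'}_2^2+(w^\top w')\norm{u-u'}_2^2\le\norm{w-w'}_2^2+\psi_+\norm{u-u'}_2^2 .
\]
Under these two conditions, the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} orders the expected suprema. A standard normal variable $\gamma$ satisfies $\mathbb E(|\gamma|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. So the supremum $Z$ of the first process satisfies
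\[
\mathbb EZ\le\sqrt{\psi_+}+\mathbb E\norm{S_\tau(\Sigma^{1/2}g_2/\sqrt n)}_2
\le\sqrt{\psi_+}+\sqrt{(d/n)e^{-n\tau^2/2}}=\sqrt{\psi_+}+1 .
\]
Since $Z$ is $\sqrt{\psi_+/n}$-Lipschitz in $G$, we have $Z\le2\sqrt{\psi_+}+1$ with probability at least $1-e^{-n/2}$. Then \eqref{eq:upper} holds with $\beta=2\sqrt{\psi_+}+2$, and $\beta_0\le Z+\tau\le\beta$.

From $a\le\delta/5$ we get $q\le1+\delta/2$. Hence $\lambda-q\tau\ge\delta\lambda/4$ and $\lambda-\tau\ge\delta\lambda/2$. So $M\le16\beta/\delta^2$, and $k\le K_1/\lambda^2$ with $K_1=(288\beta/\delta^3)^2$. Let
\[
m=\big\lfloor n\min\{(2K_1+1)/\ell,\ 1/4\}\big\rfloor .
\]
For $C$ large we have $n\lambda^2\ge\max\{\ell,C^2\}$, and therefore $\lfloor2k\rfloor+s^*\le m$. By \eqref{eq:binom}, $\binom dm\le e^{(2K_1+2)n}$.

It remains to bound $\rho$ and $h$. Neither changes if $X$ and $\epsilon$ are multiplied by an independent uniformly random orthogonal matrix. We may therefore assume that $\hat\epsilon=g_0/\norm{g_0}_2$, where $g_0$ is standard Gaussian and independent of $X$. For $|T|=m$, the matrix $[X_T\Sigma_{TT}^{-1/2},\,g_0]$ is then standard Gaussian of size $n\times(m+1)$. By \cite[Proposition 10.4]{HMT}, if $n-m\ge5$ and $t\ge1$, its least singular value is at most $(n-m)/(et\sqrt n)$ with probability at most $t^{-(n-m)}$.

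Take $t=e^{4K_1+6}$ and $c_1=1/(2et)$. By a union bound, with probability at least $1-e^{-n}$,
\[
\norm{Xv+\xi g_0}_2^2\ge c_1^2n\,(\psi_-\norm{v}_2^2+\xi^2)\qquad\text{for all $m$-sparse $v$ and all }\xi\in\RR .
\]
Also $\norm{g_0}_2\le2\sqrt n$ with probability at least $1-e^{-n/2}$. Taking $\xi=0$ gives $\rho\ge c_1^2\psi_-$. Taking $\xi=\norm{\epsilon}_2/\norm{g_0}_2$ gives $h\ge c_1\sigma_n/2$.

\medskip
\noindent{\bf Part 3: the bounds on $\Gamma$.} If $\epsilon\ne0$, then $h>0$ and $\sg\le\cF(0)=\norm{y}_2/\sqrt n$, so $\Gamma\le C\norm{y}_2/\norm{\epsilon}_2$.

Now let $\lambda^2s^*\le\rho/4$, that is, $\nu\le1/2$. If $\epsilon=0$, case (b) holds with $\Gamma\le\sqrt2$. Otherwise, $\tb-\theta^*$ is $2k$-sparse by Lemma~\ref{lem:count} below, and $\cF(\tb)\le\cF(\theta^*)$ gives
\[
\sg\le\sigma_n+\lambda\sqrt{s^*}\norm{\tb-\theta^*}_2\le\sigma_n+\nu\norm{A(\tb-\theta^*)}_2\le\sigma_n+\nu(\sigma_n+\sg).
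\]
Thus $\sg\le3\sigma_n$, and $\Gamma\le C$. \qed

\section{Intermediate Results of Theorem~\ref{thm:gd}}

Assumption~\ref{as:X} is in force throughout this appendix. The first lemma is the source of all our sparsity bounds.

\begin{lemma}\label{lem:count}
Let $w\in\RR^n$ and $g\in\RR^d$, and let $m$ be the number of indices $j$ with $|(A^\top w+g)_j|\ge\lambda$. Then
\[
(\lambda-\tau\norm{w}_2)\sqrt m\le\beta\norm{w}_2+\norm{g}_2 .
\]
In particular, every minimizer of $\cF$ is $(k/81)$-sparse.
\end{lemma}

\begin{proof}
Let $v$ equal $\sgn(A^\top w+g)$ on these indices and zero elsewhere. By \eqref{eq:upper},
\[
\lambda m\le w^\top Av+g^\top v\le\norm{w}_2(\beta\sqrt m+\tau m)+\norm{g}_2\sqrt m .
\]
This proves the inequality. A minimizer satisfies $A^\top\ub\in\lambda\partial\norm{\tb}_1$ for some $\ub$ with $\norm{\ub}_2\le1$. Hence $\norm{\tb}_0\le\beta^2/(\lambda-\tau)^2\le k/81$.
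\end{proof}

The next two lemmas take the place of restricted strong convexity.

\begin{lemma}\label{lem:angle}
Let $h>0$ and $|\supp\theta\cup\supp v|\le2k$, and let $u=r(\theta)/\cL(\theta)$. Then $\cL(\theta)\norm{\Pi_uAv}_2\ge h\norm{Av}_2$.
\end{lemma}

\begin{proof}
With $r=r(\theta)$ and $p=Av$,
\[
\norm{r}_2^2\norm{\Pi_up}_2^2=\norm{r}_2^2\norm{p}_2^2-(r^\top p)^2=\norm{p}_2^2\,\min_{t\in\RR}\norm{r-tp}_2^2 .
\]
Since $\theta+tv$ is $2k$-sparse, $\norm{r-tp}_2=\cL(\theta+tv)\ge h$.
\end{proof}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{as:y}, the minimizer is unique, and every $k$-sparse $\theta$ satisfies
\begin{align}\label{eq:growth}
\rho\norm{\theta-\tb}_2^2\le\norm{A(\theta-\tb)}_2^2\le2\Gamma^2\cL(\theta)\,\Phi(\theta).
\end{align}
\end{lemma}

\begin{proof}
The first inequality holds because $\theta-\tb$ is $2k$-sparse.

In case (a), $\sg\ge h>0$. Let $\ub=r(\tb)/\sg$ and $r=r(\theta)$. Since $A^\top\ub\in\lambda\partial\norm{\tb}_1$,
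\[
\Phi(\theta)\ge\norm{r}_2-\sg+\ub^\top A(\theta-\tb)=\norm{r}_2-\ub^\top r
\ge\frac{\norm{r}_2^2-(\ub^\top r)^2}{2\norm{r}_2}=\frac{\norm{\Pi_{\ub}A(\theta-\tb)}_2^2}{2\cL(\theta)} .
\]
Now apply Lemma~\ref{lem:angle} at $\tb$ with $v=\theta-\tb$.

In case (b), $\theta-\theta^*$ is $2k$-sparse, and
\[
\cF(\theta)-\cF(\theta^*)\ge\norm{A(\theta-\theta^*)}_2-\lambda\sqrt{s^*}\norm{\theta-\theta^*}_2\ge(1-\nu)\norm{A(\theta-\theta^*)}_2 .
\]
Taking $\theta=\tb$ shows that $\tb=\theta^*$. Multiplying by $\cL(\theta)=\norm{A(\theta-\theta^*)}_2$ gives \eqref{eq:growth}.

In both cases all minimizers are $k$-sparse, so \eqref{eq:growth} implies uniqueness.
\end{proof}

We now fix an arbitrary $\theta$ and record four elementary facts about the step.

\emph{The linearized objective.} The function $\cP(x)=\cL(\theta)-z^\top(x-\theta)+\lambda\norm{x}_1$ is convex, lies below $\cF$, and satisfies $\cP(\theta_\eta)=\cF(\theta)-V_\eta$. By the definition of soft thresholding,
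\begin{align}\label{eq:kkt}
z-\Delta_\eta/\eta\in\lambda\partial\norm{\theta_\eta}_1 ,
\end{align}
that is, $-\Delta_\eta/\eta\in\partial\cP(\theta_\eta)$. The subgradient inequality at $x=\theta$ and at $x=\tb$ gives
\begin{align}\label{eq:three}
V_\eta\ge\frac{\norm{\Delta_\eta}_2^2}{\eta},\qquad
\Phi(\theta)-V_\eta\le\frac{\norm{\Delta_\eta}_2\,\norm{\theta_\eta-\tb}_2}{\eta}.
\end{align}

\emph{The two tests.} By the first inequality in \eqref{eq:three}, a step that passes the majorization test also passes the Armijo test for every $a\le\frac12$. So for either test, a passing step satisfies $\cF(\theta)-\cF(\theta_\eta)\ge aV_\eta\ge0$, and a failing step violates the majorization test.

\emph{The linearization error.} The triangle inequality, and the bound $2\cL(\theta)\cL(\theta_\eta)\le\cL(\theta)^2+\cL(\theta_\eta)^2$, give respectively
\begin{align}\label{eq:D}
D_\eta\le2\norm{A\Delta_\eta}_2,\qquad 2\cL(\theta)D_\eta\le\norm{A\Delta_\eta}_2^2 .
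\end{align}

\emph{The coordinates.} The entry $(\Delta_\eta)_j$ is the projection of $-\theta_j$ on the interval $[\eta(z_j-\lambda),\eta(z_j+\lambda)]$. Hence $|(\Delta_\eta)_j|$ is nondecreasing in $\eta$. Let $J=\{j:|z_j|>\lambda\}$. For $j\notin J$ the interval contains zero, so $(\theta_\eta)_j$ lies between $0$ and $\theta_j$. Lemma~\ref{lem:count} gives $\sqrt{|J|}\le\beta/(\lambda-\tau)$.

The following lemma is the core of the argument. It assumes nothing about $\theta$.

\begin{lemma}\label{lem:reject}
Let $M_\theta=M$ for the Armijo test, and let $M_\theta=\frac{17}{16}\beta+\tau\sqrt{\norm{\theta}_0}$ for the majorization test. If $2\eta$ fails the test or $\eta$ is long, then
\begin{align}\label{eq:key}
\norm{\Delta_\eta}_2\le8M_\theta\eta,\qquad
\cL(\theta_\eta)\le10M_\theta^2\eta,\qquad
(\lambda-\tau)\sqrt{\norm{\theta_\eta}_0}\le\beta+8M_\theta .
\end{align}
If $2\eta$ fails the test, then also $\cL(\theta)\le2M_\theta^2\eta$.
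\end{lemma}

\begin{proof}
The third bound in \eqref{eq:key} follows from the first, by \eqref{eq:kkt} and Lemma~\ref{lem:count} with $w=u$ and $g=-\Delta_\eta/\eta$. For a long step the first two bounds hold because $\beta_0\le M_\theta$. So suppose that $2\eta$ fails, and write $\Delta=\Delta_{2\eta}$. We claim that
\begin{align}\label{eq:claim}
N(\Delta)\le M_\theta\norm{\Delta}_2 .
\end{align}

For the majorization test, $\Delta$ is supported on $\supp\theta\cup J$, and $\tau\sqrt{|J|}\le\beta/16$. The claim follows from the Cauchy--Schwarz inequality.

For the Armijo test, let $R=\lambda(\norm{\theta}_1-\norm{\theta_{2\eta}}_1)$. By \eqref{eq:upper} and the failure of the test,
\[
R-N(\Delta)\le\cF(\theta)-\cF(\theta_{2\eta})<aV_{2\eta}\le a\big(R+N(\Delta)\big).
\]
Thus $R<qN(\Delta)$. On the other hand, coordinates outside $J$ move toward zero without crossing it, so
\[
R\ge\lambda\norm{\Delta}_1-2\lambda\norm{\Delta_J}_1\ge\lambda\norm{\Delta}_1-\frac{2\lambda\beta}{\lambda-\tau}\norm{\Delta}_2 .
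\]
Combining the two bounds gives
\[
\lambda N(\Delta)=\lambda\beta\norm{\Delta}_2+\tau\lambda\norm{\Delta}_1
\le q\tau N(\Delta)+\lambda\beta\,\frac{\lambda+\tau}{\lambda-\tau}\norm{\Delta}_2 ,
\]
which is \eqref{eq:claim}.

For either test, failure implies $D_{2\eta}>\norm{\Delta}_2^2/(4\eta)$, and in particular $\Delta\ne0$. By \eqref{eq:D} and \eqref{eq:claim},
\[
\norm{\Delta}_2\le8M_\theta\eta\qquad\text{and}\qquad\cL(\theta)\le2M_\theta^2\eta .
\]
Finally, $|\Delta_\eta|\le|\Delta|$ coordinatewise. Hence $\norm{\Delta_\eta}_2\le8M_\theta\eta$, and $\cL(\theta_\eta)\le\cL(\theta)+N(\Delta)\le10M_\theta^2\eta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:gd} and Corollary~\ref{cor}}\label{app:gd}

Uniqueness is part of Lemma~\ref{lem:growth}, and passing steps do not increase $\cF$. Let $\theta\ne\tb$ be the current iterate.

\medskip
\noindent{\bf Step 1: sparsity.} Suppose that $2\eta$ fails or $\eta$ is long. If $M_\theta\le M$, then \eqref{eq:key} gives
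\begin{align}\label{eq:good}
\norm{\theta_\eta}_0\le k\qquad\text{and}\qquad\cL(\theta_\eta)\le10M^2\eta .
\end{align}
This is always the case for the Armijo test.

For the majorization test, $\sqrt k=27\beta/(\lambda-\tau)$ and $\lambda-\tau\ge16\tau$. If $\norm{\theta}_0\le k$, then $M_\theta\le\frac{44}{16}\beta\le M$, so \eqref{eq:good} holds. If $\norm{\theta}_0>k$, then \eqref{eq:key} gives
\[
\sqrt{\norm{\theta_\eta}_0}\le\frac{9.5}{27}\sqrt k+\frac12\sqrt{\norm{\theta}_0}\le0.86\sqrt{\norm{\theta}_0},
\]
so $\norm{\theta_\eta}_0\le\frac34\norm{\theta}_0$. Therefore \eqref{eq:good} holds at every iteration $t\ge t_0$.

\medskip
\noindent{\bf Step 2: the line search terminates.} If $\cL(\theta)>0$, all small steps pass, by the last claim of Lemma~\ref{lem:reject}. If $\cL(\theta)=0$, then $\norm{\theta}_0>k$, since otherwise \eqref{eq:growth} would give $\theta=\tb$. By Step~1, failure of $2\eta$ then forces $\norm{\theta_\eta}_0<\norm{\theta}_0$, which is impossible for small $\eta$. So the halving stops.

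A passing step has $\cL(\theta_\eta)\le\cF(\theta)$ and $\norm{\Delta_\eta}_2^2\le\eta V_\eta\le\eta\cF(\theta)/a$. It is therefore long once $\eta\ge\cF(\theta)/(a\beta_0^2)$. So the doubling stops as well, and the output is admissible.

\medskip
\noindent{\bf Step 3: contraction.} Let $t\ge t_0$, and write $\Phi=\Phi(\theta)$ and $V=V_\eta$. By \eqref{eq:good}, we may apply \eqref{eq:growth} at the new point $\theta_\eta$:
\[
\norm{\theta_\eta-\tb}_2^2\le\frac{2\Gamma^2}{\rho}\cL(\theta_\eta)\Phi(\theta_\eta)\le20\kappa\Gamma^2\eta\,\Phi .
\]
When we insert this in \eqref{eq:three}, the step size cancels:
\[
\Phi-V\le\sqrt{V/\eta}\;\norm{\theta_\eta-\tb}_2\le\sqrt{20\kappa\Gamma^2V\Phi}\le\frac{\Phi}{2}+10\kappa\Gamma^2V .
\]
Hence $\Phi\le(2+20\kappa\Gamma^2)V\le22\kappa\Gamma^2V$. Since $\Phi(\theta_\eta)\le\Phi-aV$, this proves \eqref{eq:rate}.

\medskip
\noindent{\bf Step 4: distance and KKT residual.} Let $x=\norm{A(\theta_\eta-\tb)}_2$. By \eqref{eq:growth}, $x^2\le2\Gamma^2(\sg+x)\Phi_{t+1}$. Solving this quadratic inequality gives the distance bound.

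If $h>0$, then $\cL(\theta_\eta)\ge h$ because $\theta_\eta$ is $k$-sparse, and \eqref{eq:good} gives $\eta\ge h/(10M^2)$. Let $u^+=r(\theta_\eta)/\cL(\theta_\eta)$. Then $D_\eta=\cL(\theta_\eta)(1-u^\top u^+)$ and $D_\eta\le V$, so $\norm{u^+-u}_2^2\le2V/h$. By \eqref{eq:kkt} and \eqref{eq:three},
\[
\omega_\lambda(\theta_\eta)\le\frac{\norm{\Delta_\eta}_2}{\eta}+\beta_0\norm{u^+-u}_2\le(\sqrt{10}+\sqrt2)M\sqrt{V/h}.
\]
Since $V\le\Phi_t/a$, the theorem follows. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor}.} The rate follows from Theorem~\ref{thm:gd} and Lemma~\ref{lem:random}. It remains to count trials. Starting from zero, every iterate $\theta$ is $k$-sparse. Let $\theta\ne\tb$ and $L=\cL(\theta)>0$. By Lemma~\ref{lem:reject}, every failing step size is at least $L/M^2$.

Since $\sg\le\Gamma L$, we have
\[
\Phi(\theta)\le L+\lambda\norm{\theta-\tb}_1\le L+\lambda\sqrt{2k/\rho}\,(L+\sg)=\cO(L).
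\]
A passing step therefore has $\norm{\Delta_\eta}_2^2\le\eta\Phi(\theta)/a=\cO(\eta L)$. As $\Delta_\eta$ is $2k$-sparse,
\[
\cL(\theta_\eta)\le L+(\beta+\lambda\sqrt{2k})\norm{\Delta_\eta}_2=\cO(L+\sqrt{\eta L}).
\]
Because $\rho\le\beta_0^2\le M^2$, every passing step larger than a constant multiple of $L$ is long. A search started at $L/\beta_0^2$ thus makes $\cO(1)$ trials, each of cost $\cO(nd)$. \qed

\section{Proof of Theorem~\ref{thm:newton}}\label{app:newton}

\noindent{\bf Part (I).} Write $r=r(\theta)$, $L=\norm{r}_2$, $\rb=r(\tb)$, $\ub=\rb/\sg$ and $\xi=\norm{r-\rb}_2/\sg$. By \eqref{eq:growth},
\[
\xi^2\le2\Gamma^2(1+\xi)\Phi(\theta)/\sg\le(1+\xi)/32 .
\]
Hence $\xi\le\frac14$, and consequently
\begin{align}\label{eq:xi}
\tfrac34\sg\le L\le\tfrac54\sg,\qquad \xi^2\le\tfrac52\Gamma^2\Phi(\theta)/\sg,\qquad 8\Gamma^2\xi^2\le\vartheta/2 .
\end{align}

\noindent{\bf Step 1: accuracy of the model at $\tb$.} The smooth part of $\cQ$ has gradient $-A^\top w(x)$, where $w(x)=u+\Pi_ur(x)/L$. We have
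\[
\ub-w(\tb)=(u^\top\ub-1)u+(1-\sg/L)\,\Pi_u\ub .
\]
Here $\norm{\Pi_u\ub}_2=\norm{\Pi_u(\rb-r)}_2/\sg\le\xi$ and $|1-\sg/L|\le\frac43\xi$. Since $\xi<1$, we have $u^\top\ub>0$, and so $1-u^\top\ub\le\norm{\Pi_u\ub}_2^2\le\xi^2$. The two terms are orthogonal, so $\norm{\ub-w(\tb)}_2\le2\xi^2$.

\medskip
\noindent{\bf Step 2: restricted minimizers.} Let $T\supseteq\supp\tb$ with $|T|\le k$. By Lemma~\ref{lem:angle}, $\cQ$ is strongly convex on the vectors supported on $T$. Let $x_T$ be its minimizer there, and let $p=r(x_T)-\rb$.

On the coordinates in $T$, the vectors $A^\top w(x_T)$ and $A^\top\ub$ are subgradients of $\lambda\norm{\cdot}_1$ at $x_T$ and at $\tb$. Monotonicity of subgradients gives $(w(x_T)-\ub)^\top p\le0$. Since $w(x_T)-w(\tb)=\Pi_up/L$, Lemma~\ref{lem:angle} and Step~1 yield
\[
\frac{h^2}{L^3}\norm{p}_2^2\le\frac{\norm{\Pi_up}_2^2}{L}\le(\ub-w(\tb))^\top p\le2\xi^2\norm{p}_2 .
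\]
Together with \eqref{eq:xi}, this gives
\begin{align}\label{eq:p}
\norm{p}_2\le4\Gamma^2\xi^2\sg,\qquad
\norm{w(x_T)-\ub}_2\le\frac{\norm{p}_2}{L}+2\xi^2\le8\Gamma^2\xi^2\le\frac\vartheta2 .
\end{align}
Thus $\norm{w(x_T)}_2\le1+\vartheta/2$, and $\lambda-\tau\norm{w(x_T)}_2\ge(\lambda-\tau)/2$. By Lemma~\ref{lem:count}, the set $E_T=\{j:|A_{*j}^\top w(x_T)|\ge\lambda\}$ has at most $9\beta^2/(\lambda-\tau)^2\le k/9$ elements. It contains $\supp x_T$.

\medskip
\noindent{\bf Step 3: removing the restriction.} Among the sets $T$ of Step~2, choose one for which $\cQ(x_T)$ is smallest. For any index $j$, the set $\supp x_T\cup\supp\tb\cup\{j\}$ has at most $k/9+k/81+1\le k$ elements. So $x_T$ also minimizes $\cQ$ over the vectors supported on this set, and the optimality condition holds in coordinate $j$. Hence $\theta^{\sf N}=x_T$ is a global minimizer.

By strict convexity of $\norm{\cdot}_2^2$, all minimizers share $\Pi_ur(x)$, and hence share $w(x)$. They are therefore all supported on $E_T$, where $\cQ$ is strongly convex by Lemma~\ref{lem:angle}. This proves uniqueness.

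\medskip
\noindent{\bf Step 4: the new gap.} Let $u'=r(\theta^{\sf N})/\cL(\theta^{\sf N})$. Then $\norm{u'-\ub}_2\le2\norm{p}_2/\sg\le8\Gamma^2\xi^2$, and $A^\top(w(\theta^{\sf N})-u')\in\partial\cF(\theta^{\sf N})$. By convexity, \eqref{eq:p} and \eqref{eq:xi},
\[
\Phi(\theta^{\sf N})\le\norm{w(\theta^{\sf N})-u'}_2\norm{p}_2\le64\,\Gamma^4\xi^4\sg\le400\,\Gamma^8\Phi(\theta)^2/\sg .
\]

\noindent{\bf Part (II).} With the Armijo test, \eqref{eq:rate} applies at every point. So each iteration of Algorithm~2 contracts the gap by that factor, and each Newton model is built at a $k$-sparse point. After the number of iterations given by the first term, $\Phi_t\le\vartheta\sg/(800\Gamma^8)$. From then on Part~(I) applies, and $e_t=400\Gamma^8\Phi_t/\sg\le\frac12$ satisfies $e_{t+1}\le e_t^2$. This gives the second term. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Condition on $\epsilon$. Let $\hat\epsilon=\epsilon/\norm{\epsilon}_2$, $b=A^\top\hat\epsilon$, $\mathcal S^*=\supp\theta^*$ and $\tau=\sqrt{2\log(d/n)/n}$. Put $\tau_1=(1-\delta)\tau\ge\lambda$ and $\tau_2=(1-\delta/2)\tau$, and define
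\[
I_1=\{j\notin\mathcal S^*:\tau_1<|b_j|\le\tau_2\},\qquad I_2=\{j\notin\mathcal S^*:|b_j|>\tau_2\}.
\]

\noindent{\bf Step 1: two interpolators.} The $b_j$ are independent $N(0,1/n)$ variables. An index outside $\mathcal S^*$ belongs to $I_i$ with probability $(d/n)^{-(\tau_i/\tau)^2+o(1)}$, which is of larger order than $n/d$. So $|I_1|,|I_2|\ge3n$ with probability tending to one.

Given $b$, the vectors $\sgn(b_j)\Pi_{\hat\epsilon}A_{*j}$ are independent centered isotropic Gaussians in a space of dimension $n-1$. By Wendel's theorem \cite{Wen}, the convex hull of $m$ such vectors misses the origin with probability $2^{1-m}\sum_{i=0}^{n-2}\binom{m-1}{i}$. This tends to zero for $m\ge3n$. After rescaling a convex combination, we obtain for $i=1,2$ a vector $v_i$ supported on $I_i$, with $b_j(v_i)_j\ge0$ for all $j$ and $Av_i=\sigma_n\hat\epsilon$.

Since $\sigma_n=\sum_j|b_j||(v_i)_j|$, we have $\norm{v_1}_1\ge\sigma_n/\tau_2>\norm{v_2}_1$. Both $\theta^*+v_1$ and $\theta^*+v_2$ have zero loss. Hence $\Phi(\theta^*+v_1)>0$.

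\medskip
\noindent{\bf Step 2: no step helps.} For $\zeta>0$ let $\theta=\theta^*+(1+\zeta)v_1$. Then $r(\theta)=-\zeta\sigma_n\hat\epsilon\ne0$, and $\theta_\eta=S_{\eta\lambda}(\theta-\eta b)$. Consider the separable minorant
\[
\cF(x)\ge G(x):=\hat\epsilon^\top r(x)+\lambda\norm{x}_1=\hat\epsilon^\top r(0)+\sum_{j}\big(\lambda|x_j|-b_jx_j\big).
\]
It satisfies $G(\theta)=\cF(\theta)-2\zeta\sigma_n$. In passing from $\theta$ to $\theta_\eta$, the $j$-th summand changes as follows.
\begin{itemize}
\item If $j\in I_1$, then $|b_j|>\lambda$. The coordinate moves in the direction $-\sgn(b_j)$, so the summand does not decrease.
\item If $j\notin I_1\cup\mathcal S^*$, then $\theta_j=0$, and the summand increases by $\eta(b_j^2-\lambda^2)_+$.
\item If $j\in\mathcal S^*$, the coordinate moves by at most $\eta(|b_j|+\lambda)$, so the summand decreases by at most $\eta(|b_j|+\lambda)^2$.
\end{itemize}
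Therefore, for all $\eta,\zeta>0$,
\[
\frac{G(\theta_\eta)-G(\theta)}{\eta}\ge3n(\tau_2^2-\tau_1^2)-2\norm{b_{\mathcal S^*}}_2^2-2\lambda^2s^* .
\]
The first term on the right tends to infinity, while $\mathbb E\norm{b_{\mathcal S^*}}_2^2\le1$ and $\lambda^2s^*\le1$. So the right side is positive with probability tending to one. On this event, $\Phi(\theta_\eta)\ge\Phi(\theta)-2\zeta\sigma_n$ for every $\eta>0$.

As $\zeta\to0$, $\Phi(\theta)$ tends to $\Phi(\theta^*+v_1)>0$. The supremum in the theorem is therefore at least one. It is at most one because $\theta_\eta\to\theta$ as $\eta\to0$. \qed

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

All the parameters lie in $[\lambda_{[N]},\beta_0]$, so Lemma~\ref{lem:random} covers them on a single event, with common $\beta$ and $\tau$. For the Armijo test, $t_0=0$ by definition. For the majorization test, $k=729\beta^2/(\lambda-\tau)^2$ grows as $\lambda$ decreases. By induction from the zero vector, each stage starts at a $k$-sparse point, so again $t_0=0$.

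Theorem~\ref{thm:gd} thus applies to every iteration of every stage. Claim (I) follows from $k\le C/\lambda^2$ and $h\ge c\,\sigma_n$. Claims (II) and (III) follow from \eqref{eq:rate} and the two bounds on $\Gamma$ in Lemma~\ref{lem:random}. \qed

\end{document}
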